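# A SHORT PROOF OF ASYMPTOTIC NORMALITY AFTER DOUBLE SELECTION IN ADDITIVELY SEPARABLE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Kozbur (2013). The theorem concerns a series estimator of one component of an additively separable regression, computed after the Lasso has chosen terms for the other, high dimensional, component. Under sparsity, eigenvalue, moment and undersmoothing conditions, smooth functionals of the estimator are asymptotically normal and the sandwich variance estimator is consistent. The proof treats the feasible Lasso with its basic penalty loadings. It uses only elementary inequalities, first order conditions and Lyapunov's central limit theorem, and it dispenses with three of the original conditions. An example shows that the variance formula originally stated for mean square continuous functionals is incorrect in general. That formula is proved when the representer of the functional has conditional mean zero given the controls, and a corrected formula is supplied.

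*Key words:* additive separability, series estimation, Lasso, post-double selection, asymptotic normality

## 1. Introduction

Many empirical questions concern one component $g_1$ of a conditional expectation $E[y|x]=g_1(x)+g_2(x)$, while $g_2$ absorbs a long list of confounders. Kozbur (2013) estimates $g_1$ with a conventional series and lets the data choose the series terms for $g_2$. A term is kept if the Lasso finds it useful for predicting either the outcome or one of the terms used for $g_1$. His Theorem 1 states that the usual least squares inference for functionals of $g_1$ survives this selection. It joins the series theory of Newey (1997) to the post-double selection theory of Belloni, Chernozhukov and Hansen (2014).

The original proof rests on a long chain of results. Moderate deviation theory for self-normalized sums (Jing, Shao and Wang (2003)) shows that the penalty dominates the noise. Sparse eigenvalues are converted into the restricted eigenvalues of Bickel, Ritov and Tsybakov (2009). Risk, sparsity and loading bounds are imported from Belloni, Chen, Chernozhukov and Hansen (2012). Thirteen further bounds and a maximum norm bound for $\widehat g_2$ then allow Newey's argument to be adapted. The later version, Kozbur (2021), generalizes the first stage and works from a high level model selection assumption. It again builds on the arguments of Newey and of Belloni, Chernozhukov and Hansen.

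The proof in this paper uses none of these results. It makes four simplifications.

1. *One identity handles the final regression.* Up to approximation error, the partialled-out regressors and disturbances differ from the true ones by vectors in a single small subspace. This gives a linear expansion of the whole coefficient vector. The same two error bounds give consistency of the variance estimator, so no maximum norm bound for $\widehat g_2$ is needed.
2. *The Lasso criterion is minimized over sparse vectors.* The constraint turns out to be slack. This yields the risk and the model size together, without cones or restricted eigenvalues.
3. *Taylor's formula replaces moderate deviation theory.* The penalty constant exceeds one, so only the leading term of the tail exponent matters.
4. *Errors are summed over the selection equations, not maximized.* The loadings then need an upper bound only on average over fixed supports, which Markov's inequality provides.

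Several ingredients have precedents. Double selection, and the principle that its bias is a product of two errors, are due to Belloni, Chernozhukov and Hansen (2014). Zhang and Huang (2008) bound the size and bias of the Lasso model from sparse eigenvalues alone. Counting selected terms through the first order conditions is standard; see Belloni and Chernozhukov (2013). Solving a restricted problem and then checking global optimality is in the spirit of Wainwright (2009). Exponential bounds with a quadratic correction appear in Bercu and Touati (2008) and Delyon (2009), and the lower tail bound used for the loadings appears in Maurer (2003). The passage from coefficients to functionals follows Newey (1997). Everything needed from these sources is proved below.

Three qualifications apply. First, a few of the original conditions are misprinted or informal, and Section 4.4 records how they are read. Second, the limiting variance in the second half of the original theorem is wrong as printed, and Section 5 gives a counterexample and a correction. Third, the theorem is proved for the basic penalty loadings. Kozbur also permits optional iteration of the loadings, which Section 8.5 covers only under two further conditions.

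## 2. The additively separable model

The model is
$$y=g_1(x)+g_2(x)+\epsilon,\qquad E[\epsilon|x]=0,$$
with $g_1\in\mathcal G_1$ and $g_2\in\mathcal G_2$. The distribution of the data may change with $n$. The dictionary for $g_1$ is $p=(p_1,\dots,p_K)'$. The dictionary for $g_2$ is $z=(z_1,\dots,z_L)'$, with $z_j\in\mathcal G_2$ and possibly $L\gg n$. In Kozbur's notation, $p,z,K,L$ are $p_1,p_2,K_1,K_2$.

Let $\mathcal F$ be the $\sigma$-field generated by the variables $f(x)$, $f\in\mathcal G_2$, and let $T=E[\,\cdot\,|\mathcal F]$. The reduced form and the $K$ first stage equations are written together as
$$u_0=y,\qquad u_k=p_k(x)\quad(1\le k\le K),\qquad f_k=Tu_k,\qquad e_k=u_k-f_k .$$
Put
$$W=(e_1,\dots,e_K)'=p-Tp,\qquad Q=E[WW'],\qquad \Sigma=E[WW'\epsilon^2].$$
The target is $\theta=a(g_1)$, where $a$ takes values in a Euclidean space of fixed dimension.

Sample means are denoted by $\mathbb E_n$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{op}$ is the operator norm. The positive constants $c,C$ do not depend on $n,K,j,k$ and may change from line to line. Finally, $\Lambda=\log\max\{KL,n\}$.

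## 3. Estimation

**3.1. Selection.** For $0\le k\le K$, let $\widehat b_k$ be any minimizer of
$$\sum_{i=1}^n\big(u_{ki}-z(x_i)'b\big)^2+\lambda_k\sum_{j=1}^L\widehat\Psi_{jk}|b_j| .$$
The penalty levels and basic loadings are
$$\lambda_k=2c_0\sqrt n\,\Phi^{-1}\!\Big(1-\frac{\gamma}{2N_k}\Big),\qquad \widehat\Psi_{jk}^2=\mathbb E_n\big[z_j^2(u_k-\mathbb E_nu_k)^2\big].$$
Here $N_0=L$, and $N_k=KL$ for $k\ge1$. The constant $c_0>1$ is fixed, and $\gamma\to0$ slowly enough that $\log(1/\gamma)=O(\Lambda)$. Let $\widehat I$ be the union of the supports of $\widehat b_0,\dots,\widehat b_K$.

**3.2. Least squares after selection.** Regress $y$ on $p$ and $\{z_j:j\in\widehat I\}$. Let $\widehat\beta$ be the coefficient on $p$, and let $\widehat\epsilon$ be the residual. The estimators are $\widehat g_1=p'\widehat\beta$ and $\widehat\theta=a(\widehat g_1)$. With $\widehat W$ the residual from regressing $p$ on the selected terms, set
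$$\widehat Q=\mathbb E_n[\widehat W\widehat W'],\qquad \widehat\Sigma=\mathbb E_n[\widehat W\widehat W'\widehat\epsilon^{\,2}].$$

## 4. Regularity and approximation conditions

The assumptions carry the same numbers as in Kozbur (2013).

**Assumption 1.** *The pairs $(y_i,x_i)$ are i.i.d. and follow the model of Section 2.*

**4.1. Conditions on the first dictionary.** Let $|f|_d$ be the largest supremum norm of a partial derivative of $f$ of order at most $d$. Let $\zeta_d=\zeta_d(K)$ bound the Euclidean norms of the corresponding derivatives of $p$, so that $|p'b|_d\le\zeta_d\|b\|$.

**Assumption 2.** *There are $d\ge0$ and $\alpha>0$ such that, for every large $K$, some $\beta=\beta_K$ satisfies $\|\beta\|\le C$ and $|g_1-p'\beta|_d\le CK^{-\alpha}$.*

**Assumption 3.** *$\lambda_{\min}(Q)\ge c$, and $\zeta_0(K)$ is a finite constant for each $K$.*

Applying these two assumptions at one fixed value of $K$ gives
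$$|g_1|_0\le C.\tag{1}$$

**4.2. Conditions on the second dictionary.** Let $s=s_n\ge1$ and $\phi=s\Lambda$.

**Assumption 4.** *There are nonrandom vectors $\beta_2,\Gamma_1,\dots,\Gamma_K$, each with at most $s$ nonzero entries, such that*
$$\mathbb E_n[(g_2-z'\beta_2)^2]+\max_{1\le k\le K}\mathbb E_n[(f_k-z'\Gamma_k)^2]=O_P(\phi/n).$$

**Assumption 5.** *There are $\ell_n\to\infty$ and constants $0<\kappa'<\kappa''$ such that, with probability tending to one, every principal submatrix of $\mathbb E_n[zz']$ of order at most $\ell_nKs$ has its eigenvalues in $[\kappa',\kappa'']$.*

**4.3. Moment conditions.**

**Assumption 6.** *For some $q>4$ and all $j\le L$:*

*(i) $E[\epsilon^2|x]\ge c$ and $E[\epsilon^4|x]\le C$.*

*(ii) Each $e\in\{\epsilon,e_1,\dots,e_K\}$ has $E|e|^q\le C$, $E|z_je|^3\le C$ and $E[z_j^2e^2]\ge c$. Also $\max_{j,e}\mathbb E_n[z_j^2e^2]=O_P(1)$.*

*(iii) $E[u_k^2]+E[z_j^2u_k^2]\le C$ for $0\le k\le K$.*

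*(iv) $K^{3/2}\phi\,n^{2/q}=o(\sqrt n)$.*

**4.4. Relation to the original conditions.** Three of Kozbur's conditions have been dropped:
$$\zeta_0^2K/n\to0,\qquad \log^3L/n\to0,\qquad \max_{i,j}z_j(x_i)^2\phi/n\xrightarrow{p}0 .$$
His uniform law of large numbers 6(vii) has been weakened to the $O_P(1)$ bound in 6(ii) above. The rate $\sqrt\phi/n$ printed in his 4(i) has been weakened to $\sqrt{\phi/n}$. The other conditions are his, with the following readings.

- His 6(iii) and 6(iv) bound a term printed as $E[p_{2j}(x_i)]^{-1}$, which is undefined for a centered regressor. It is read as $1/E[z_j^2e^2]$, where $e$ is the disturbance of the equation in question. This is what keeps the loadings away from zero, as the proof of his Lemma 2 requires.
- Assumptions 2 and 3 are statements about all large $K$, as in Newey (1997), with constants free of $n$. This reading is used only to obtain (1), which is automatic when $g_1$ does not vary with $n$.
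- The slow convergence of $\gamma$ is quantified as in Belloni, Chen, Chernozhukov and Hansen (2012).

**4.5. A linear expansion.** Once $\widehat I$ has been chosen, replacing $p$ by $Q^{-1/2}p$ leaves $\widehat g_1$ unchanged and makes $Q=I$. Call this the *normalized basis*.

**Proposition 1.** *Suppose that Assumptions 1–6 hold and $\sqrt nK^{-\alpha}\to0$. Then, in the normalized basis,*
$$\Big\|\sqrt n(\widehat\beta-\beta)-\frac1{\sqrt n}\sum_{i=1}^nW_i\epsilon_i\Big\|+\|\widehat Q-I\|+\|\widehat\Sigma-\Sigma\|\xrightarrow{p}0 .$$
*In particular, $\|\widehat\beta-\beta\|=O_P(\sqrt{K/n})$.*

## 5. Inference and asymptotic normality

**Assumption 7.** *Either (i) $a$ is linear, in which case $D(f;\tilde f)=a(f)$; or (ii) $\zeta_d^4K^2/n\to0$, and there is a map $D(f;\tilde f)$, linear in $f$, such that*
$$\|a(\bar f)-a(\tilde f)-D(\bar f-\tilde f;\tilde f)\|\le C|\bar f-\tilde f|_d^2,\qquad \|D(f;\tilde f)-D(f;\bar f)\|\le C|f|_d|\tilde f-\bar f|_d$$
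*for all $\tilde f,\bar f$ within a fixed positive $|\cdot|_d$-distance of $g_1$.*

Write $D(f)=D(f;g_1)$.

**Assumption 8.** *One of the following holds.*

*(i) The functional is scalar and $|D(f)|\le C|f|_d$. There are vectors $\bar\beta$ with $E[(p'\bar\beta)^2]\to0$ and $D(p'\bar\beta)\ge c$.*

*(ii) There is $v=v(x)$ with $cI\le E[vv']\le CI$ such that $D(f)=E[vf]$ for $f\in\{g_1,p_1,\dots,p_K\}$. There are matrices $\tilde\beta$ with $E\|v-\tilde\beta'p\|^2\to0$.*

Let $A$ have rows $D(p_k)'$, and let $\widehat A'$ be the Jacobian of $b\mapsto a(p'b)$ at $\widehat\beta$. The variance and its estimator are
$$V=A'Q^{-1}\Sigma Q^{-1}A,\qquad \widehat V=\widehat A'\widehat Q^{-1}\widehat\Sigma\widehat Q^{-1}\widehat A .$$
Neither depends on the basis. Call $v_*(x)$ a *residual representer* if $E\|v_*\|^2\le C$, $A=E[Wv_*']$ and $\min_BE\|v_*-B'W\|^2\to0$.

**Theorem 1.** *Suppose that Assumptions 1–7 hold and $\sqrt nK^{-\alpha}\to0$.*

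*(a) Under Assumption 8(i), $\widehat\theta=\theta+O_P(\zeta_d/\sqrt n)$, and*
$$\sqrt nV^{-1/2}(\widehat\theta-\theta)\xrightarrow{d}N(0,1),\qquad \sqrt n\widehat V^{-1/2}(\widehat\theta-\theta)\xrightarrow{d}N(0,1).$$

*(b) Under Assumption 8(ii),*
$$\sqrt nV^{-1/2}(\widehat\theta-\theta)\xrightarrow{d}N(0,I),\qquad V^{-1/2}\widehat VV^{-1/2}\xrightarrow{p}I.\tag{2}$$

*(c) Under Assumption 8(ii), if $v_*$ is a residual representer and $\bar V=E[v_*v_*'\operatorname{var}(y|x)]$, then*
$$\sqrt n\,\bar V^{-1/2}(\widehat\theta-\theta)\xrightarrow{d}N(0,I),\qquad \|\widehat V-\bar V\|\xrightarrow{p}0 .$$
*If $Tv=0$, one may take $v_*=v$.*

Part (a) is the first half of Kozbur's theorem, where the rate is misprinted as $\zeta_d\sqrt n$. His second half asserts (c) with $v_*=v$, whether or not $Tv=0$. The next example shows that this assertion is false. The reason is familiar from Robinson (1988): only the variation in $p$ that remains after conditioning on the controls is informative.

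**Example.** Let $x$ consist of independent random signs $z_1,\dots,z_n,\eta_1,\eta_2,\dots$. Put $p_1=\eta_1+z_1$, and $p_k=\eta_k$ for $k\ge2$. Let $\mathcal G_1$ and $\mathcal G_2$ be the spans of the $p_k$ and of the $z_j$. Let $g_1=g_2=0$, and let $y=\epsilon$ be standard normal and independent of $x$. Take $a(f)=E[p_1f]$, so that $v=p_1$.

Choose $s=1$, $K=\ell_n=\lceil n^{1/10}\rceil$, $q=8$, $d=0$ and $\alpha=6$. By Hoeffding's inequality, the entries of $\mathbb E_n[zz']-I$ are uniformly $O_P(\sqrt{\log n/n})$, which gives Assumption 5. The other conditions, including those dropped or weakened in Section 4.4, are immediate.

Here $W=(\eta_1,\dots,\eta_K)'$, $Q=\Sigma=I$ and $A=(2,0,\dots,0)'$. Part (b) gives $\sqrt n(\widehat\theta-\theta)\xrightarrow{d}N(0,4)$, whereas $E[v^2\operatorname{var}(y|x)]=2$. The residual representer $v_*=2\eta_1$ gives the correct value.

## 6. Conclusion

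Under the conditions above, inference after double selection rests on two facts. The selected terms nearly span the conditional means, and they absorb little of the noise. Both follow from the first order conditions of the Lasso and elementary tail bounds. A single expansion then gives the limit distribution and the validity of the standard errors.

## 7. References

Belloni, A., D. Chen, V. Chernozhukov, and C. Hansen (2012): "Sparse models and methods for optimal instruments with an application to eminent domain," *Econometrica*, 80, 2369–2429.

Belloni, A., and V. Chernozhukov (2013): "Least squares after model selection in high-dimensional sparse models," *Bernoulli*, 19, 521–547.

Belloni, A., V. Chernozhukov, and C. Hansen (2014): "Inference on treatment effects after selection among high-dimensional controls," *Review of Economic Studies*, 81, 608–650.

Bercu, B., and A. Touati (2008): "Exponential inequalities for self-normalized martingales with applications," *Annals of Applied Probability*, 18, 1848–1869.

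Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009): "Simultaneous analysis of Lasso and Dantzig selector," *Annals of Statistics*, 37, 1705–1732.

Delyon, B. (2009): "Exponential inequalities for sums of weakly dependent variables," *Electronic Journal of Probability*, 14, 752–779.

Jing, B.-Y., Q.-M. Shao, and Q. Wang (2003): "Self-normalized Cramér-type large deviations for independent random variables," *Annals of Probability*, 31, 2167–2215.

Kozbur, D. (2013): "Inference in additively separable models with a high dimensional component," working paper, version of December 2, 2013.

Kozbur, D. (2021): "Inference in additively separable models with a high-dimensional set of conditioning variables," *Journal of Business & Economic Statistics*, 39, 984–1000; arXiv:1503.05436.

Maurer, A. (2003): "A bound on the deviation probability for sums of non-negative random variables," *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), Article 15.

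Newey, W. K. (1997): "Convergence rates and asymptotic normality for series estimators," *Journal of Econometrics*, 79, 147–168.

Robinson, P. M. (1988): "Root-N-consistent semiparametric regression," *Econometrica*, 56, 931–954.

Wainwright, M. J. (2009): "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Transactions on Information Theory*, 55, 2183–2202.

Zhang, C.-H., and J. Huang (2008): "The sparsity and bias of the Lasso selection in high-dimensional linear regression," *Annals of Statistics*, 36, 1567–1594.

## 8. Appendix: Proofs

### 8.1. Notation for the proofs

In matrix expressions, a scalar variable stands for the vector of its $n$ sample values. The matrices $P,Z,W$ have rows $p(x_i)',z(x_i)',W_i'$, and $Z_j$ is the $j$th column of $Z$. Let $M$ be the projection onto the orthogonal complement of the selected columns, so that $\widehat W=MP$.

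Put $F=P-W=[f_1,\dots,f_K]$ and $\Gamma=[\Gamma_1,\dots,\Gamma_K]$. The approximation errors are
$$h=g_1-P\beta,\qquad r=g_2-Z\beta_2,\qquad R=F-Z\Gamma .$$
Assumptions 2 and 4, with $\sqrt nK^{-\alpha}\to0$, give
$$\|h\|+\|Th\|=o(1),\qquad \|r\|+\|R\|=O_P(\sqrt{K\phi}).\tag{3}$$
Applying $T$ to the model gives
$$f_0=g_2+F\beta+Th.\tag{4}$$

For $k\ge1$ let $S_k$ be the support of $\Gamma_k$. Let $S_0$ be the union of these sets with the support of $\beta_2$. All these sets are nonrandom, and $\sum_{k=0}^K|S_k|\le3Ks$. Let $\mathcal F_n$ be generated by the $n$ sample copies of $\mathcal F$. Given $\mathcal F_n$, the rows of $[W,\epsilon,e_0]$ are independent and centered.

Selection enters only through Lemma 4 in Section 8.4. That lemma provides nonrandom rates $\rho,\bar\rho$ with
$$\bar\rho\ge\rho\ge\sqrt{K\phi}\,n^{1/q},\qquad \rho\bar\rho=o(\sqrt n).\tag{5}$$
It also provides an orthogonal projection $\Pi$ whose range contains $Z_j$ for all $j\in\widehat I\cup S_0$, and for which
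$$\|\Pi W\|=O_P(\bar\rho),\qquad \|\Pi\epsilon\|=O_P(\rho),\qquad \sum_{k=0}^K\|Mf_k\|^2=O_P(\rho^2).\tag{6}$$

### 8.2. Proof of Proposition 1

*Two error bounds.* Let $\tilde\epsilon=M(y-P\beta)$, and define
$$\Delta=\widehat W-W=MF-(I-M)W,\qquad \delta=\tilde\epsilon-\epsilon=M(g_2+h)-(I-M)\epsilon .$$
The range of $I-M$ lies in that of $\Pi$. Hence (3), (4), (6) and $\|\beta\|\le C$ give
$$\|\Delta\|=O_P(\bar\rho),\qquad \|\delta\|=O_P(\rho).\tag{7}$$

Now pass to the normalized basis. Since $\|Q^{-1/2}\|_{op}\le C$, the bounds on $\Delta$, $R$ and $\Pi W$ persist. So does the bound $E\|W_i\|^q\le CK^{q/2}$, which follows from Assumption 6(ii). Bounding a maximum of $q$th powers by their sum gives
$$\max_i|\epsilon_i|+\max_i\|W_i\|+\max_iE\big[\|W_i\|^2\,\big|\,\mathcal F_n\big]^{1/2}=O_P(\sqrt Kn^{1/q})=O_P(\rho).\tag{8}$$

*The Gram matrix.* Let $U$ have rows $\epsilon_iW_i'$. A variance calculation gives
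$$E\|W'W/n-I\|^2+E\|U'U/n-\Sigma\|^2\le CE\|W_i\|^4/n\le CK^2/n\to0.\tag{9}$$
Assumption 6(i) implies $cI\le\Sigma\le CI$. Thus $\|W\|_{op}$ and $\|U\|_{op}$ are $O_P(\sqrt n)$, and
$$\|\widehat Q-I\|\le\|W'W/n-I\|+\frac{2\|W\|_{op}\|\Delta\|+\|\Delta\|^2}{n}=O_P\Big(\frac{K+\bar\rho}{\sqrt n}\Big)=o_P(K^{-1/2}).\tag{10}$$
The last step uses $K^{3/2}=o(\sqrt n)$ and $\sqrt K\bar\rho\le\rho\bar\rho$.

*The expansion.* The columns of
$$\Delta-R=Z\Gamma-(I-M)P\qquad\text{and}\qquad \delta-r-h=Z\beta_2-(I-M)(y-P\beta)$$
lie in the range of $\Pi$. Multiplying out $(W+\Delta)'(\epsilon+\delta)$ therefore gives
$$\widehat W'\tilde\epsilon-W'\epsilon=\Delta'\delta+(\Pi W)'(\delta-r-h)+(\Delta-R)'\Pi\epsilon+W'r+R'\epsilon+W'h.\tag{11}$$
The first three terms are $O_P(\rho\bar\rho)$ by the Cauchy–Schwarz inequality. The next two are $O_P(\rho^2)$ by (3), (8) and
$$E\big[\|W'r\|^2\,\big|\,\mathcal F_n\big]\le\|r\|^2\max_iE\big[\|W_i\|^2\,\big|\,\mathcal F_n\big],\qquad E\big[\|R'\epsilon\|^2\,\big|\,x_1,\dots,x_n\big]\le C\|R\|^2 .$$
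The last has norm at most $\|W\|_{op}\|h\|=o_P(\sqrt n)$. So (11) is $o_P(\sqrt n)$ in norm, and partitioned regression gives
$$\sqrt n(\widehat\beta-\beta)=\widehat Q^{-1}\widehat W'\tilde\epsilon/\sqrt n=\widehat Q^{-1}\big(W'\epsilon/\sqrt n+o_P(1)\big).$$
Since $E\|W'\epsilon\|^2/n=\operatorname{tr}\Sigma\le CK$, (10) allows $\widehat Q^{-1}$ to be replaced by $I$. This proves the expansion and the rate.

*The matrix $\widehat\Sigma$.* The residual is $\widehat\epsilon=\tilde\epsilon-\widehat W(\widehat\beta-\beta)$, so $\|\widehat\epsilon-\epsilon\|=O_P(\rho+\sqrt K)=O_P(\rho)$. Let $\widehat U$ have rows $\widehat\epsilon_i\widehat W_i'$. Row by row,
$$\widehat\epsilon_i\widehat W_i-\epsilon_iW_i=\epsilon_i\Delta_i+(\widehat\epsilon_i-\epsilon_i)(W_i+\Delta_i).$$
By (7) and (8),
$$\|\widehat U-U\|\le\max_i|\epsilon_i|\,\|\Delta\|+\|\widehat\epsilon-\epsilon\|\big(\max_i\|W_i\|+\|\Delta\|\big)=O_P(\rho\bar\rho)=o_P(\sqrt n).$$
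Since $\widehat\Sigma=\widehat U'\widehat U/n$ and $\|U\|_{op}=O_P(\sqrt n)$, (9) yields $\|\widehat\Sigma-\Sigma\|\xrightarrow{p}0$. ∎

### 8.3. Proof of Theorem 1

Work in the normalized basis. There $V=A'\Sigma A$, $cI\le\Sigma\le CI$ and $|p'b|_d\le C\zeta_d\|b\|$.

*The variance is bounded below.* Every $b$ satisfies $\|b\|^2=E[(W_i'b)^2]\le E[(p'b)^2]$. Hence, for a unit vector $\omega$ and $b\ne0$,
$$\|A\omega\|\ge\frac{|\omega'D(p'b)|}{E[(p'b)^2]^{1/2}} .$$
Under 8(i), the choice $b=\bar\beta$ makes the right side diverge. Under 8(ii), the choice $b=\tilde\beta\omega$ makes it $E[(\omega'v)^2]^{1/2}+o(1)$, uniformly in $\omega$. In both cases $V\ge cI$ for large $n$.

*Linearization.* The claim is that
$$\widehat\theta-\theta=D(\widehat g_1-g_1)+o_P(n^{-1/2}),\qquad \|\widehat A-A\|_{op}=o_P(1).$$
Under 7(i), both errors vanish. Under 7(ii), $\zeta_d\sqrt K=o(n^{1/4})$, so Proposition 1 gives
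$$|\widehat g_1-g_1|_d=O_P\big(\zeta_d\sqrt{K/n}+K^{-\alpha}\big)=o_P(n^{-1/4}).$$
The first inequality in Assumption 7 gives the first claim. It also shows that $\widehat A$ exists and has rows $D(p_k;\widehat g_1)'$, with probability tending to one. The second inequality then gives $\|\widehat A-A\|_{op}\le C\zeta_d|\widehat g_1-g_1|_d=o_P(1)$.

*Parts (a) and (b).* Either form of Assumption 8 gives $D(g_1-p'\beta)=O(K^{-\alpha})=o(n^{-1/2})$. Put $H=AV^{-1/2}$. Then $H'\Sigma H=I$, so $\|H\|_{op}\le C$. By Proposition 1,
$$\sqrt nV^{-1/2}(\widehat\theta-\theta)=H'\sqrt n(\widehat\beta-\beta)+o_P(1)=\frac1{\sqrt n}\sum_{i=1}^nH'W_i\epsilon_i+o_P(1).$$
The summands are i.i.d. and centered, with identity covariance, and $n^{-1}E\|H'W_i\epsilon_i\|^4\le CK^2/n\to0$. Lyapunov's theorem gives the first limit in (2).

Next, $\widehat H=\widehat Q^{-1}\widehat AV^{-1/2}$ satisfies $\|\widehat H-H\|_{op}=o_P(1)$. Hence
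$$V^{-1/2}\widehat VV^{-1/2}=\widehat H'\widehat\Sigma\widehat H\xrightarrow{p}I .$$
So (2) holds under either form of Assumption 8. This proves (b) and both limits in (a). The rate in (a) follows from $V\le C\|A\|^2$ and $\|A\|=\sup_{\|b\|=1}|D(p'b)|\le C\zeta_d$.

*Part (c).* In this paragraph $W$ denotes one observation. Since $Q=I$ and $A=E[Wv_*']$, the variable $A'W$ is the $L^2$ projection of $v_*$ on the span of $W$. Hence $E\|A'W-v_*\|^2\to0$. Because $E[\epsilon^2|x]\le C$,
$$V=E[A'WW'A\,\epsilon^2]=\bar V+o(1).$$
The matrix $\bar V$ is bounded and $V\ge cI$, so (2) gives both conclusions.

If $Tv=0$, then $A=E[pv']=E[Wv']$. Also $v-\tilde\beta'W=(I-T)(v-\tilde\beta'p)$ tends to zero in $L^2$. Thus $v$ is a residual representer. ∎

### 8.4. Lemmas

The first lemma is deterministic and contains all the Lasso theory that is needed.

**Lemma 1.** *Let $u=f+e\in\mathbb R^n$, and let $b^0$ be supported in $S$. Let $N$ be an integer such that every principal submatrix of $Z'Z/n$ of order at most $N$ has its eigenvalues in $[\kappa',\kappa'']$. Let the weights $w_j>0$ satisfy $|Z_j'e|\le\vartheta w_j$ for all $j$, where $\vartheta<1$. Put*
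$$B=2\|f-Zb^0\|+\frac{2\|w_S\|}{\sqrt{n\kappa'}},\qquad m=\frac{n\kappa''B^2}{(1-\vartheta)^2\min_jw_j^2}.$$
*If $|S|+m+1\le N$, then every minimizer $\widehat b$ of $\frac12\|u-Zb\|^2+\sum_jw_j|b_j|$ has $\|f-Z\widehat b\|\le B$ and at most $m$ nonzero entries.*

*Proof.* Let $b$ minimize the criterion subject to $|S\cup\operatorname{supp}b|\le N$. Such a $b$ exists because the criterion is coercive and the constraint set is a finite union of subspaces. Put $J=S\cup\operatorname{supp}b$ and $G_j=Z_j'(u-Zb)$. The coordinates in $J$ can be varied freely, so for $j\in J$,
$$|G_j|\le w_j,\qquad G_jb_j=w_j|b_j|.\tag{12}$$

Let $\eta=b-b^0$, which is supported in $J$. Then
$$\|Z\eta\|^2-(f-Zb^0)'Z\eta=\sum_{j\in J}\eta_j(Z_j'e-G_j)\le2\sum_{j\in S}w_j|\eta_j|\le\frac{2\|w_S\|\,\|Z\eta\|}{\sqrt{n\kappa'}} .$$
The terms with $j\notin S$ were dropped because there $\eta_j=b_j$, and (12) makes them nonpositive. The Cauchy–Schwarz and triangle inequalities now give $\|f-Zb\|\le B$.

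Let $\mathcal E=\{j:|G_j|\ge w_j\}$, which contains the support of $b$. Each $j\in\mathcal E$ has
$$|Z_j'(f-Zb)|=|G_j-Z_j'e|\ge(1-\vartheta)w_j .$$
Summing squares over any $\min\{|\mathcal E|,N\}$ elements of $\mathcal E$ gives
$$\min\{|\mathcal E|,N\}\,(1-\vartheta)^2\min_jw_j^2\le n\kappa''B^2 .$$
Since $m<N$, it follows that $|\mathcal E|\le m$, and so $|J|\le N-1$.

The constraint is therefore slack, and any single coordinate can be varied. So (12) holds for every $j$, and $b$ is an unconstrained minimizer. By strict convexity in $Zb$, every minimizer $\widehat b$ has $Z\widehat b=Zb$. It thus has the same $G$, and its own first order conditions place its support in $\mathcal E$. ∎

The next two lemmas verify the condition on the weights.

**Lemma 2.** *Suppose $n$ i.i.d. copies of a centered vector $(\xi_1,\dots,\xi_N)$ are observed, with $\sigma_l^2=E\xi_l^2\ge c$, $E|\xi_l|^3\le C$ and $\max_l\mathbb E_n\xi_l^2=O_P(1)$. If $\gamma\to0$ and $t^2=2\log(2N/\gamma)=o(n)$, then*
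$$\max_l\sqrt n\,|\mathbb E_n\xi_l|/\sigma_l\le(1+o_P(1))\,t .$$

*Proof.* Rescale so that $\sigma_l=1$, and fix $\eta>0$. The function $\omega\mapsto e^{\omega-\eta\omega^2}$ has a bounded third derivative. By Taylor's formula,
$$e^{\omega-\eta\omega^2}\le1+\omega+\omega^2/2+C_\eta|\omega|^3\qquad\text{for all real }\omega.$$
Set $\omega=\pm t\xi_l/\sqrt n$, take expectations, and multiply over the sample:
$$E\exp\big(\pm t\sqrt n\,\mathbb E_n\xi_l-\eta t^2\mathbb E_n\xi_l^2\big)\le\exp\big(t^2/2+CC_\eta t^3/\sqrt n\big).$$
Apply Markov's inequality to each of these $2N$ variables. Outside an event of probability at most $2Ne^{-t^2/2}=\gamma$,
$$\max_l\sqrt n\,|\mathbb E_n\xi_l|/t\le1+\eta\max_l\mathbb E_n\xi_l^2+CC_\eta t/\sqrt n .$$
Let $n\to\infty$ and then $\eta\to0$. ∎

Assumption 6(ii) also holds for the reduced form disturbance $e_0=\epsilon+(g_1-Tg_1)$. Indeed, the second summand is a bounded function of $x$ by (1). The lower bound follows from $E[z_j^2e_0^2]\ge E[z_j^2\epsilon^2]$. The upper bounds follow from
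$$E|z_j|^3\le CE|z_j\epsilon|^3\le C,\qquad \max_j\mathbb E_nz_j^2=O_P(1),$$
which are consequences of Assumptions 5 and 6. Write $\sigma_{jk}^2=E[z_j^2e_k^2]$ for $0\le k\le K$.

**Lemma 3.** *Under Assumptions 1–6,*
$$\sum_{k=0}^K\sum_{j\in S_k}\widehat\Psi_{jk}^2=O_P(Ks),\qquad \min_{j,k}\widehat\Psi_{jk}/\sigma_{jk}\ge1-o_P(1).$$

*Proof.* Let $\tilde u_k=u_k-Eu_k$. By the triangle inequality, $\widehat\Psi_{jk}$ differs from $\mathbb E_n[z_j^2\tilde u_k^2]^{1/2}$ by at most
$$\max_k|\mathbb E_n\tilde u_k|\,\max_j(\mathbb E_nz_j^2)^{1/2}=O_P(\sqrt{K/n})=o_P(1).$$
The first claim now follows from Assumption 6(iii) and Markov's inequality.

For the second, fix $B\ge1$. Define the event $\Omega=\{|z_j|\le B,\ |T\tilde u_k|\le B\}\in\mathcal F$ and the variable $X=z_j^2\tilde u_k^21_\Omega$. Chebyshev's inequality gives $\Pr(\Omega^c)\le CB^{-2}$. Since $\tilde u_k=T\tilde u_k+e_k$ and $Te_k=0$, Hölder's inequality and the moment bounds give
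$$EX\ge E[z_j^2e_k^21_\Omega]\ge\sigma_{jk}^2-CB^{-2/3},\qquad EX^2\le CB^8 .$$
Because $X\ge0$, one has $Ee^{-\omega X}\le\exp(-\omega EX+\omega^2EX^2/2)$ for $\omega>0$. Markov's inequality then yields
$$\Pr(\mathbb E_nX\le EX-1/B)\le\exp(-cn/B^{10}).$$
There are $(K+1)L=e^{o(n)}$ pairs $(j,k)$. So, with probability tending to one, all of them satisfy $\mathbb E_n[z_j^2\tilde u_k^2]\ge\sigma_{jk}^2-CB^{-2/3}$. Since $B$ is arbitrary and $\sigma_{jk}\ge c$, the claim follows. ∎

**Lemma 4.** *Under the conditions of Proposition 1, there are rates $\rho,\bar\rho$ and an orthogonal projection $\Pi$, whose range contains $Z_j$ for all $j\in\widehat I\cup S_0$, such that (5) and (6) hold.*

*Proof.* Let $\tau=(1/2-2/q)/3>0$. Assumption 6(iv) gives $K=o(n^{2\tau})$. It suffices to treat separately the sample sizes with $L>n^\tau$ and those with $L\le n^\tau$.

*The main case, $L>n^\tau$.* Here $t_k^2=2\log(2N_k/\gamma)$ is of exact order $\Lambda$. The normal quantile satisfies $\Phi^{-1}(1-\gamma/2N_k)/t_k\to1$. Put $w_{jk}=\lambda_k\widehat\Psi_{jk}/2$ and fix $\vartheta\in(1/c_0,1)$.

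Apply Lemma 2 to the $L$ variables $z_je_0$ and to the $KL$ variables $z_je_k$, $k\ge1$. Together with Lemma 3, this shows that, with probability tending to one,
$$|Z_j'e_k|\le\vartheta w_{jk}\quad\text{and}\quad w_{jk}^2\ge cn\Lambda\qquad\text{for all }j,k.$$
Lemma 3 also gives $\sum_k\sum_{j\in S_k}w_{jk}^2=O_P(nK\phi)$.

Use Lemma 1 for equation $k$ with $S=S_k$ and $N=\lfloor\ell_nKs\rfloor$. Take $b^0=\Gamma_k$ for $k\ge1$. For $k=0$ take $b^0=\beta_2+\Gamma\beta$, so that $f_0-Zb^0=r+R\beta+Th$ by (4). By (3), the quantities in Lemma 1 satisfy
$$\sum_kB_k^2=O_P(K\phi),\qquad \sum_km_k=O_P(Ks).$$
Since $\ell_n\to\infty$, the size condition of Lemma 1 holds for all $k$ at once, with probability tending to one. As $MZ\widehat b_k=0$,
$$\sum_k\|Mf_k\|^2\le\sum_k\|f_k-Z\widehat b_k\|^2=O_P(K\phi),\qquad |\widehat I|\le\sum_k|\operatorname{supp}\widehat b_k|=O_P(Ks).\tag{13}$$

If $\Pi_J$ projects onto the columns in a set $J$ with $|J|\le N$, Assumption 5 gives, for any vector $e$,
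$$\|\Pi_Je\|^2\le|J|\max_j(Z_j'e)^2/(n\kappa').\tag{14}$$
By Lemma 2, $\max_j(Z_j'e)^2=O_P(n\Lambda)$ uniformly over $e\in\{\epsilon,e_0,\dots,e_K\}$. Taking $\Pi=\Pi_{\widehat I\cup S_0}$ gives
$$\|\Pi\epsilon\|^2=O_P(K\phi),\qquad \|\Pi W\|^2=O_P(K^2\phi).$$
So (6) holds with $\rho=\sqrt{K\phi}\,n^{1/q}$ and $\bar\rho=\sqrt K\rho$. For these rates, (5) is Assumption 6(iv).

*Small dictionaries, $L\le n^\tau$.* Take $\rho=\bar\rho=\sqrt{K(\phi+L)}\,n^{1/q}$. These rates satisfy (5) because $KL=o(n^{3\tau})$. Let $\Pi$ project onto all the columns of $Z$. It is $\mathcal F_n$-measurable with trace at most $L$, so the moment bound in (8) gives
$$E\big[\|\Pi W\|^2\,\big|\,\mathcal F_n\big]=\sum_i\Pi_{ii}E\big[\|W_i\|^2\,\big|\,\mathcal F_n\big]=O_P(LKn^{2/q}).$$
In the same way, $\|\Pi\epsilon\|^2+\|\Pi e_0\|^2=O_P(L)$.

Let $\tilde b_k$ be Lasso solutions computed with $\gamma/n$ in place of $\gamma$. Then $t_k^2$ is again of exact order $\Lambda$, so the argument for (13) gives $\sum_k\|f_k-Z\tilde b_k\|^2=O_P(K\phi)$. Comparing the two optimality inequalities shows that raising the penalty level cannot lower the residual sum of squares. Thus
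$$\|Mu_k\|\le\|u_k-Z\widehat b_k\|\le\|u_k-Z\tilde b_k\| .$$
The outer two vectors have the same component $(I-\Pi)u_k$ orthogonal to the range of $\Pi$. Removing it gives $\|\Pi Mu_k\|\le\|\Pi e_k\|+\|f_k-Z\tilde b_k\|$. Since
$$Mf_k=(I-\Pi)(f_k-Z\tilde b_k)+\Pi Mu_k-M\Pi e_k,$$
it follows that $\|Mf_k\|\le2\|f_k-Z\tilde b_k\|+2\|\Pi e_k\|$. Summing squares gives (6). ∎

This completes the proof of Theorem 1.

### 8.5. Iterated loadings

Suppose the loadings are updated a fixed number of times by $\widehat\Psi_{jk}^2=\mathbb E_n[z_j^2\widehat e_k^{\,2}]$, where $\widehat e_k$ is the Lasso or post-Lasso residual from the previous round. Theorem 1 remains true if, in addition,
$$L>n^\tau\qquad\text{and}\qquad K\phi\max_{i,j}z_j(x_i)^2=O_P(n).$$
The second condition carries a factor $K$ that is absent from Kozbur's 6(vi). No claim is made here for iterated loadings without these two conditions.

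The loadings enter the proof only through Lemma 3, so it suffices to show that its conclusions pass from one round to the next. By (13) and (14), $\sum_k\|\widehat e_k-e_k\|^2=O_P(K\phi)$ for either kind of residual. For fixed $B$, the triangle inequality gives
$$\mathbb E_n\big[z_j^2e_k^21\{|z_j|\le B\}\big]^{1/2}-\frac{B\|\widehat e_k-e_k\|}{\sqrt n}\ \le\ \widehat\Psi_{jk}\ \le\ \mathbb E_n[z_j^2e_k^2]^{1/2}+\max_i|z_j(x_i)|\frac{\|\widehat e_k-e_k\|}{\sqrt n}.$$
The right side is $O_P(1)$ uniformly in $j$ and $k$, which gives the first conclusion. On the left, the subtracted term is uniformly $o_P(1)$. The remaining term is bounded below exactly as in Lemma 3, with $e_k$ in place of $\tilde u_k$, which gives the second conclusion. ∎
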